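\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\mainmatter
\title{Approximate Joint Maximin Shares:\\ Constantly Many Spare Bundles Suffice\\ for Groups of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Joint Maximin Shares}
\institute{}
\maketitle

\begin{abstract}
An agent's maximin share comes from a partition that she chooses alone, even when she must share her bundle with a group. We ask what can be guaranteed if the members of a group choose one partition together. For additive utilities, we show that for every $n$ and $\epsilon>0$ there is a constant $C$ with the following property. If each of $k$ groups of at most $n$ agents partitions the goods into $k+C$ bundles, then some allocation gives every agent at least $1-\epsilon$ times her utility for her worst bundle in her group's partition. The constant depends neither on $k$ nor on the number of goods. Thus, up to $C$ groups and a factor $1-\epsilon$, the hardest instances consist of identical groups. In general neither $C$ nor $\epsilon$ can be zero, and $C$ must grow at least as $2^{\Omega(\sqrt n)}$. We apply the result to individual 1-out-of-$D$ maximin shares for many couples and for many large groups.
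\end{abstract}

\section{Introduction}

An agent who can cut a set of indivisible goods into $k$ bundles, each worth at least $t$ to her, has a good case for receiving $t$ when the goods are divided among $k$ parties. The largest such $t$ is her \emph{maximin share} \cite{Budish}. These shares cannot always be met \cite{KPW}, so one settles either for a fraction of the share or for the \emph{1-out-of-$D$} share, in which the agent cuts the goods into $D>k$ bundles. For individuals with additive utilities, little relaxation is needed. Feige and Grinberg \cite{FG} showed that the attainable fraction tends to $1$ as $k$ grows, and that $D=k+O(\log^2k)$ suffices for exact shares.

Suksompong \cite{Suk} carried the maximin share over to groups whose members all enjoy the same bundle, and found that no positive fraction can be guaranteed even to two groups of three. Later work therefore satisfied only some members of each group \cite{SS}, or allowed envy or a shortfall of several goods \cite{Dupre,GY,KSV}. Closest to us, Manurangsi and Suksompong \cite{MS} proved that $k$ groups of $n\geq2$ agents can be given their 1-out-of-$D$ shares for $D=\Theta(k\log n)$, and that this order is optimal.

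In these definitions of the share, every member cuts the goods by herself. This mixes two difficulties. The first lies within a group. If three members value the three different pairs from a set of three goods, each can cut the goods into two useful bundles, but no single cut works for all of them. The second lies between groups. In the four-good impossibility instances of \cite{Suk}, each group does have a cut that pleases all its members, and still someone ends up with nothing. How large is the second difficulty on its own? That is, \emph{what can be guaranteed when the group as a whole does the cutting?}

There are reasons to expect a large loss. The results of \cite{FG} use the reduction to instances in which all agents rank the goods alike \cite{BL}, and this is unavailable when members of one group have different rankings. Giving each group one of its own bundles is a rainbow matching problem, which can require $k+\Omega(k^{2/3})$ bundles per group even if each bundle has three goods \cite{BFKY}. We show that for groups of bounded size, a constant number of spare bundles is nevertheless enough to come arbitrarily close to the shares.

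\subsection{Our Results}

Utilities are additive throughout. A \emph{joint $d$-share} of a group lists a utility for each member, such that some partition into $d$ bundles delivers all of these utilities in every bundle. Our main result (Theorem~\ref{thm:main}) is that $k$ groups of at most $n$ agents can be given a $1-\epsilon$ fraction of any joint $(k+C)$-shares, where $C$ depends only on $n$ and $\epsilon$. With no spare bundles, groups of three may get no positive fraction. With $\epsilon=0$, couples may need $\Omega(k/\log k)$ spare bundles, in contrast with $O(\log^2k)$ for individuals. For fixed $\epsilon$, the best $C$ lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n^3\log n)}$ as $n$ grows. These results appear in Section~\ref{sec:joint} and Table~\ref{tab}.

In Section~\ref{sec:indiv} we return to shares that each member computes alone. The main theorem reduces their study, up to $C$ groups and a factor $1-\epsilon$, to a question about a single group. For each fixed integer $q\geq2$, we show that the best fraction of the 1-out-of-$\lfloor(1+1/q)(k-1)\rfloor$ share that can be guaranteed to $k$ couples tends to $1/q$ as $k$ grows. We also sharpen the bound of \cite{MS} to $(1+o(1))k\ln n$, when $n$ grows and $k$ is large enough in terms of $n$.

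\section{Preliminaries}

There is a finite set $G$ of goods and there are $k$ groups of agents. Each agent $a$ has a nonnegative additive utility function $u_a$, which we also view as a vector in $\mathbb R^G$. An allocation partitions $G$ into one bundle per group, and every agent gets her utility for her group's bundle. A \emph{couple} is a group of two.

\begin{definition}
A list $(t_a)$ of nonnegative numbers, one for each member of a group, is a \emph{joint $d$-share} if $G$ has a partition into $d$ bundles, each of which is worth at least $t_a$ to every member $a$.

For real $d>0$, the list is a \emph{fractional joint $d$-share} if there is a random multiset $S$ of goods, with finitely many outcomes, such that $u_a(S)\geq t_a$ always holds for every member $a$, and every good has expected multiplicity at most $1/d$. Here $u_a(S)$ counts goods with multiplicity.
\end{definition}

Every joint $d$-share is a fractional one, since $S$ can be a uniformly random bundle of the partition. The fractional version is modeled on the AnyPrice share \cite{BEF} and will be convenient in Section~\ref{sec:indiv}. Multisets serve only to define shares: allocations never duplicate a good.

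For a single agent, the largest joint $D$-share is her 1-out-of-$D$ share, and a partition attaining it is a \emph{maximin partition}. The share used in \cite{Suk} is the case $D=k$. For example, in a couple with utility vectors $(2,2,1,1)$ and $(1,1,2,2)$, each member has a 1-out-of-3 share of $2$. Both $(2,1)$ and $(1,2)$ are joint $3$-shares, but $(2,2)$ is not.

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\section{Joint Maximin Shares}
\label{sec:joint}

In this section we study how many bundles a group must be able to form before its joint share can be guaranteed, at least approximately. Table~\ref{tab} lists the results.

\begin{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Group size} & \textbf{Number of bundles} & \textbf{Approximation ratio}\\ \hline
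$2$ & $d=k$, even & $\alpha\leq1/2$ (Proposition~\ref{prop:nospare})\\ \hline
$3$ & $d=k$, even & $\alpha=0$ (Proposition~\ref{prop:nospare})\\ \hline
$2$ & $d<k+k/(2\rho+1)$, even & $\alpha<1$ (Theorem~\ref{thm:neg})\\ \hline
$\rho(\rho+1)$ & $d<k+k/(2\rho+1)$, even & $\alpha=0$ (Theorem~\ref{thm:neg})\\ \hline
at most $n$ & $d\geq k+C(n,\epsilon)$ & $\alpha\geq1-\epsilon$ (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\vspace{3mm}
\caption{The largest fraction $\alpha$ of joint $d$-shares that can always be given to $k$ groups. Here $\rho=\lceil\log_2k\rceil+1$.}
\label{tab}
\end{table}

\subsection{Few Spare Bundles: Limits on Approximation}

Two instances of Suksompong \cite{Suk} extend to any even number of groups, and show that some spare bundles are needed.

\begin{proposition}
\label{prop:nospare}
Let $k$ be even. There are $k$ couples with positive joint $k$-shares such that every allocation gives some agent at most half of her share. There are $k$ groups of three with positive joint $k$-shares such that every allocation gives some agent zero utility.
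\end{proposition}

\begin{proof}
Take $k/2$ goods of each of four kinds, and write utility vectors by kind. The first group partitions the goods into pairs of kinds $\{1,2\}$ and $\{3,4\}$. The other groups use pairs of kinds $\{1,3\}$ and $\{2,4\}$.

For couples, let the first group have vectors $(0,2,1,1)$ and $(2,0,1,1)$, with shares $2$. Let every other group have $(1,1,0,0)$ and $(0,0,1,1)$, with shares $1$. If all members of the other groups get positive utility, the first group gets at most one good from kinds $1,2$ and at most one from kinds $3,4$. One of its members then has utility at most $1$.

For groups of three, let the first group have $(0,1,0,1)$, $(1,0,1,0)$ and $(1,0,0,1)$, and add $(1,0,0,1)$ to every other group. All shares are $1$. The first group is now also limited to one good from kinds $1,4$. Its goods therefore all come from kinds $1,3$, or from kinds $2,4$, or from kinds $2,3$. In each case one member gets zero. \qed
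\end{proof}

The next theorem shows that a constant number of spare bundles is not enough for exact shares, or for groups of unbounded size. Its partitions come from a rainbow matching construction of Aharoni, Charbit and Howard \cite{ACH}, as described in \cite{BFKY}. We encode them with few additive agents.

\begin{theorem}
\label{thm:neg}
Let $k\geq2$ and $\rho=\lceil\log_2k\rceil+1$, and let $d<k+k/(2\rho+1)$ be a positive even integer.
\begin{enumerate}
\item[(a)] There are $k$ couples with joint $d$-shares that no allocation meets in full.
\item[(b)] There are $k$ groups of $\rho(\rho+1)$ agents with positive joint $d$-shares such that every allocation gives some agent zero utility.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $\rho d$ goods $(b,j,c)$, where $b\in\{1,\dots,d/2\}$ is a \emph{block}, $j\in\mathbb Z_\rho$ is a \emph{layer}, and $c\in\{0,1\}$. Give the groups distinct vectors $\sigma_i\in\{0,1\}^{\mathbb Z_\rho}$ with $\sigma_i(0)=0$. Group $i$ splits each block $b$ into the bundle $\{(b,j,\sigma_i(j)):j\in\mathbb Z_\rho\}$ and its complement in the block. This gives it $d$ bundles of size $\rho$. Within a block, any two bundles of different groups intersect.

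We will choose utilities so that a group is satisfied only by one of its own bundles or by a set of more than $\rho$ goods. At most one group per block can get one of its own bundles. Satisfying all groups would thus require $\rho d\geq(\rho+1)k-d/2$, contrary to the bound on $d$.

For (a), choose for each couple a function $\xi:G\to(-1,1)$ that sums to zero on each of its bundles and on no other set of $\rho$ goods. A generic small solution of the former equations will do, because no other set of $\rho$ goods has its indicator in the span of the indicators of the bundles. Give the members utilities $1+\xi$ and $1-\xi$ and shares $\rho$. A set meeting both shares has at least $\rho$ goods, and if it has exactly $\rho$, then $\xi$ sums to zero on it.

For (b), label the bundles of a group by distinct strings of $\rho$ bits, which is possible as $d<2k\leq2^\rho$. Each good inherits the label of its bundle. All utilities are $0$ or $1$. For each layer, one member values the goods of that layer. For each layer $j$ and position $p$, one member values the goods of layer $j$ whose $p$th bit is $0$ and the goods of layer $j+1$ whose $p$th bit is $1$. Every member values exactly one good in each bundle, so we can set all shares to $1$.

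A set that is positive for all members meets every layer. If it has exactly $\rho$ goods, then a $1$ in position $p$ of its good in layer $j$ forces a $1$ in position $p$ of its good in layer $j+1$. Going around the layers, all labels agree, so the set is one of the group's bundles. \qed
\end{proof}

Taking $k=2^{\rho-1}$ in (b) shows that groups of size $n$ can need $2^{\Omega(\sqrt n)}$ spare bundles for any positive approximation.

\subsection{Approximation via a Matrix Inequality}

Our allocation method first classifies each group's bundles into boundedly many types, as in approximation schemes for scheduling \cite{Woeginger} and in \cite{FG}. Once every group has picked a type, finding the goods is essentially a matching problem. The difficulty is to pick types so that all of the exponentially many Hall conditions hold with only constant room to spare. Independent random choices would cause fluctuations of order $\sqrt k$.

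We replace the Hall conditions by one matrix inequality, which turns out to be nearly tight in only boundedly many directions. We balance the choices exactly in those directions and let randomness handle the others. Treating a small top eigenspace separately is a familiar idea from constraint satisfaction \cite{ABS}.

We need two lemmas. The first analyzes a standard random walk in a polytope (see, e.g., \cite{SahaSr}).

\begin{lemma}
\label{lem:walk}
Let $y=(y_e)$ be a concatenation of finite probability vectors, one per group, and fix at most $r$ linear functions of $y$. There is a random concatenation $z$ of probability vectors with $\E z=y$, such that the functions always take the same values at $z$ as at $y$, and at most $r$ groups have nonintegral vectors in $z$. Moreover, for any fixed vectors $b_e$ in a Euclidean space,
\begin{equation}
\label{eq:var}
\E\Big\|\sum_e(z_e-y_e)b_e\Big\|^2\leq(r+1)\sum_ey_e\|b_e\|^2.
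\end{equation}
\end{lemma}

\begin{proof}
Start from $z=y$. While more than $r$ groups are nonintegral, pick $r+1$ of them and two positive coordinates in each. Shifting mass within these pairs gives $r+1$ degrees of freedom, so some nonzero shift preserves all the functions. Move along it, forward or backward, until a coordinate reaches zero, with probabilities chosen so that the expected change is zero. The support shrinks, so the process ends.

Each step changes at most $r+1$ groups. Apply the Cauchy--Schwarz inequality to each step, and use the orthogonality of martingale increments, both for the whole sum and for each group's part of it. This bounds the left side of \eqref{eq:var} by
\[
(r+1)\sum_i\E\Big\|\sum_{e\text{ of group }i}(z_e-y_e)b_e\Big\|^2
\leq(r+1)\sum_i\E\Big\|\sum_{e\text{ of group }i}z_eb_e\Big\|^2.
\]
Convexity of the squared norm and $\E z=y$ finish the proof. \qed
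\end{proof}

The second lemma turns the matrix inequality into an allocation. Its rounding step follows Beck and Fiala \cite{BF}; a related rounding for groups appears in \cite{GY}.

\begin{lemma}
\label{lem:alloc}
Suppose that each group $i$ has at most $n$ members, a finite list of probability vectors on $G$ called \emph{slots}, and a nonnegative vector $x_i\in\mathbb R^G$. Suppose also that
\begin{equation}
\label{eq:hall}
\sum_{\text{slots }q}qq^\top+\sum_i\diag(x_i)\preceq I.
\end{equation}
Then we can choose a good from the support of each slot and a set $G_i$ for each group, using no good twice, such that $u_a(G_i)\geq u_a\cdot x_i-2n\delta_a$ for each member $a$ of each group $i$. Here $\delta_a$ is her largest utility for a good in the support of $x_i$, or $0$ if $x_i=0$.
\end{lemma}

\begin{proof}
Give good $g$ the capacity $1-\sum_ix_i(g)$, which is nonnegative by \eqref{eq:hall}. Evaluating \eqref{eq:hall} at the indicator of a set $U\subseteq G$ shows that the number of slots supported within $U$ is at most the total capacity of $U$. By the max-flow min-cut theorem, each slot can be assigned a total of one unit of goods from its support, within the capacities.

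We now have variables for the parts of each good assigned to slots, the parts $x_i(g)$ assigned to groups, and the unassigned part. The variables of each good sum to $1$, as do those of each slot. Call a variable \emph{floating} if it lies in $(0,1)$, and call group $i$ \emph{active} if more than $2n$ of the variables $x_i(g)$ are floating. We change only floating variables, and we preserve the sums for goods and slots as well as $u_a\cdot x_i$ for all members of active groups.

Suppose there are $p>0$ floating variables. A good or slot with a floating variable has at least two. So the goods impose at most $p/2$ equations, and the slots and active groups together impose at most $p/2$. The latter bound is strict unless every floating variable belongs to a slot. In that case the equations are dependent, because those of the goods and those of the slots have the same sum. Hence a nonzero change exists, and we follow it until one more variable is integral.

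Eventually all variables are integral. Let $G_i$ consist of the goods with $x_i(g)=1$. The quantity $u_a\cdot x_i$ changes only after group $i$ has at most $2n$ floating variables, so it drops by at most $2n\delta_a$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
For every $n\geq1$ and $\epsilon\in(0,1)$ there is an integer
\[
C=C(n,\epsilon)\leq\exp\big(O\big(n^3\epsilon^{-1}\log(2n/\epsilon)\big)\big)
\]
with the following property. Suppose that each of $k$ groups has at most $n$ agents and names a fractional joint $d$-share $(t_a)$, where $d\geq k+C$. Then some allocation gives every agent $a$ a utility of at least $(1-\epsilon)t_a$.
\end{theorem}

\begin{proof}
Discard agents with $t_a=0$ and groups that become empty. Scale so that $t_a=1$, and cap all utilities for single goods at $1$. The shares remain fractional joint $d$-shares. Define
\begin{gather*}
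\eta=\frac1{\lceil4/\epsilon\rceil},\qquad \tau=\frac\eta{20},\qquad R=\frac{2n^2}\eta,\qquad T=R\Big(\frac R\eta+1\Big)^{nR},\\
r=4R^2T^2+1,\qquad K=\frac{16RT(r+1)}\tau,\qquad L=\frac K\tau,\qquad B=\frac{4T}\tau,\\
F=rB+\frac{16n(r+1)T}{\eta\tau^2},\qquad C=TL+2FT.
\end{gather*}
Then $C\leq T^{O(1)}$, which gives the stated bound. Put $\theta=1-FT/d$. From $d\geq k+C$ we get
\begin{equation}
\label{eq:theta}
\theta\geq1/2,\qquad k\leq\theta(d-TL),\qquad B\leq d-TL.
\end{equation}
We will fit all but $F$ groups into the matrix $\theta I$, and the others into $(1-\theta)I$.

\medskip\noindent\emph{Step 1: Types.}
Consider an outcome of a group's random multiset. Each member marks the $2n/\eta$ copies in it that she values most, or all copies if there are fewer. List the marked copies, of which there are at most $R$, in some fixed order. The \emph{type} of the outcome is the table of the members' utilities for the listed copies, rounded down to multiples of $\eta/R$. Each group has at most $T$ types of positive probability, and we regard types of different groups as distinct.

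Let type $e$ have probability $\mu_e/d>0$. Its \emph{slots} are the distributions of the first, second, and subsequent marked copies, conditional on type $e$. Let $s_e(g)$ be the conditional expected number of unmarked copies of $g$, and let $Q_e=\sum qq^\top$, summed over the slots of $e$.

Every probability vector $q$ satisfies $qq^\top\preceq\diag(q)$. Since each good has expected multiplicity at most $1/d$, for each group $i$ we have
\begin{equation}
\label{eq:group}
\sum_{e\text{ of group }i}\mu_e\big(Q_e+\diag(s_e)\big)\preceq I.
\end{equation}
In particular, $Q_e+\diag(s_e)\preceq I/\mu_e$. As $Q_e$ has rank at most $R$, it follows that $\tr Q_e\leq R/\mu_e$ and $\|Q_e\|_F^2\leq R/\mu_e^2$.

\medskip\noindent\emph{Step 2: Few directions are nearly tight.}
Until Step 6 we use only types with $\mu_e\geq L$. Let $d_i$ be the sum of $\mu_e-K$ over these types of group $i$, so that $d_i\geq d-TL$. For such a type, set
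\[
\pi_e=\frac{\mu_e}{d_i},\qquad y_e=\frac{\mu_e-K}{d_i},\qquad X_e=Q_e+(1-\eta)\diag(s_e).
\]
The numbers $y_e$ of each group form a probability vector. By \eqref{eq:theta} and \eqref{eq:group},
\begin{equation}
\label{eq:total}
\sum_e\pi_e\big(Q_e+\diag(s_e)\big)\preceq\theta I,\qquad
\sum_e\frac{y_e}{\mu_e}\leq\sum_e\frac{\pi_e}{\mu_e}\leq\theta T.
\end{equation}
Define $N=\sum_e\pi_eX_e$ and $V=\sum_e\pi_eX_e/\mu_e$. Then
\[
\sum_ey_eX_e=N-KV,\qquad N\preceq\theta I,\qquad 0\preceq V\preceq I/L.
\]
The matrix $P=\sum_e\pi_eQ_e$ has trace at most $\theta RT$, so at most $2RT$ of its eigenvalues exceed $\theta/2$. By \eqref{eq:total}, $N\preceq\eta P+(1-\eta)\theta I$. Hence at most $2RT$ eigenvalues of $N$ exceed $\theta-\eta/4$. Let $W$ be the span of the corresponding eigenvectors.

Write any $v\in\mathbb R^G$ as $f+h$, with $f\in W$ and $h\perp W$. We have $v^\top Nv\leq\theta\|v\|^2-5\tau\|h\|^2$. We also have $f^\top Vf\leq2v^\top Vv+2h^\top Vh$, and $KV\preceq\tau I$. Together these give
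\begin{equation}
\label{eq:room}
v^\top\Big(\sum_ey_eX_e\Big)v\leq\theta\|v\|^2-\frac K2f^\top Vf-4\tau\|h\|^2.
\end{equation}

\medskip\noindent\emph{Step 3: Choosing types at random.}
Split the groups into $B$ batches of size at most $\lceil k/B\rceil$. Apply Lemma~\ref{lem:walk} independently to each batch. In a batch, preserve the restriction to $W$ of the bilinear form $\sum_ez_eX_e$, and the number $\sum_ez_e/\mu_e$. These are at most $r$ linear functions. By independence, \eqref{eq:var} also holds for sums over several batches. By \eqref{eq:theta}, every batch always satisfies
\begin{equation}
\label{eq:batch}
\sum_{e\text{ in the batch}}\frac{z_e}{\mu_e}\leq\frac{T\lceil k/B\rceil}{d-TL}\leq\frac{2T}B=\frac\tau2.
\end{equation}
Let $Z=\sum_e(z_e-y_e)Q_e$ and $\zeta=\sum_e(z_e-y_e)s_e$. The preserved forms give
\begin{equation}
\label{eq:balance}
f^\top Zf+(1-\eta)\sum_g\zeta(g)f(g)^2=0\qquad\text{for all }f\in W.
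\end{equation}

We need two further estimates. First, \eqref{eq:var} and \eqref{eq:total} give $\E\|Z\|_F^2\leq(r+1)RT/L=\tau^2/16$. So with probability at least $3/4$,
\begin{equation}
\label{eq:frob}
\|Z\|_F\leq\tau.
\end{equation}
Second, let $\Phi(f)=\|Zf\|^2+(1-\eta)\sum_g\zeta(g)^2f(g)^2$. If $0\preceq A\preceq I/\mu$, then $\|Af\|^2\leq f^\top Af/\mu$. Using this in \eqref{eq:var} with $b_e=Q_ef$ and with $b_e=\diag(s_e)f$, we obtain for each fixed $f$ that
\[
\E\Phi(f)\leq(r+1)\sum_e\frac{y_e}{\mu_e}f^\top X_ef\leq(r+1)f^\top Vf.
\]
The form $V$ is positive definite on $W$, because $N$ is and the two matrices have the same kernel. Take a basis $(f_j)$ of $W$ that is orthonormal for this form. By the Cauchy--Schwarz inequality, $\Phi(f)\leq(f^\top Vf)\sum_j\Phi(f_j)$ for all $f\in W$. The sum has expectation at most $2RT(r+1)=K\tau/8$. So with probability at least $3/4$,
\begin{equation}
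\label{eq:phi}
\frac{\Phi(f)}\tau\leq\frac K2f^\top Vf\qquad\text{for all }f\in W.
\end{equation}

\medskip\noindent\emph{Step 4: Removing congestion.}
Let $\bar s=\sum_ey_es_e$, whose entries are at most $1$. Call a good $g$ \emph{congested for $e$} if
\begin{equation}
\label{eq:cong}
\sum_{e':\,\mu_{e'}\geq\mu_e}z_{e'}s_{e'}(g)>\bar s(g)+\tau.
\end{equation}
Obtain $s'_e$ from $s_e$ by setting the entries of these goods to zero. We have $\sum_ez_es'_e(g)\leq\bar s(g)+\tau$, as one sees by taking a type with least $\mu_e$ among those, if any, for which $g$ is not congested. Since also $s'_e\leq s_e$,
\begin{equation}
\label{eq:trim}
\sum_ez_es'_e(g)\leq\bar s(g)+\min\{\zeta(g),\tau\}.
\end{equation}
Call a group \emph{successful} if it has a type $e$ with $z_e=1$ and $u_a\cdot s'_e\geq(1-\eta)\,u_a\cdot s_e$ for all its members $a$.

Fix $e$ and condition on the outcome of its batch. By \eqref{eq:batch}, this batch contributes at most $\tau/2$ to the sum in \eqref{eq:cong}. The contribution of the other batches has mean at most $\bar s(g)$. By \eqref{eq:var}, its variance is at most $(r+1)/\mu_e$, because each $s_{e'}(g)$ in the sum is at most $1/\mu_e$. Chebyshev's inequality shows that $g$ is congested for $e$ with conditional probability at most $4(r+1)/(\tau^2\mu_e)$.

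Now apply Markov's inequality to each member's loss $u_a\cdot(s_e-s'_e)$, and use $\Pr[z_e=1]\leq y_e$. The expected number of groups that are integral in $z$ but not successful is at most
\[
\sum_ey_e\,\frac{4n(r+1)}{\eta\tau^2\mu_e}\leq\frac{4n(r+1)T}{\eta\tau^2}.
\]
At most $rB$ groups are nonintegral. So with probability at least $3/4$, all but $F$ groups are successful. Fix an outcome in which this event, \eqref{eq:frob} and \eqref{eq:phi} all hold.

\medskip\noindent\emph{Step 5: The matrix inequality.}
We claim that
\[
M:=\sum_ez_e\big(Q_e+(1-\eta)\diag(s'_e)\big)\preceq\theta I.
\]
Write $v=f+h$ as in Step 2. By \eqref{eq:frob} and $2h^\top Zf\leq\|Zf\|^2/\tau+\tau\|h\|^2$,
\[
v^\top Zv\leq f^\top Zf+\|Zf\|^2/\tau+2\tau\|h\|^2.
\]
Similarly, at each good we have
\[
\min\{\zeta,\tau\}(f+h)^2\leq\zeta f^2+\zeta^2f^2/\tau+2\tau h^2.
\]
For $\zeta\leq\tau$ this follows from $2\zeta fh\leq\zeta^2f^2/\tau+\tau h^2$, and for $\zeta>\tau$ it follows from $(f+h)^2\leq2f^2+2h^2$. Combining the two bounds with \eqref{eq:trim} and \eqref{eq:balance} gives
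\[
v^\top Mv\leq v^\top\Big(\sum_ey_eX_e\Big)v+\frac{\Phi(f)}\tau+4\tau\|h\|^2.
\]
By \eqref{eq:room} and \eqref{eq:phi}, this is at most $\theta\|v\|^2$, as claimed.

\medskip\noindent\emph{Step 6: The allocation.}
A successful group $i$ takes the slots of its chosen type $e$, together with $x_i=(1-\eta)s'_e$. Any other group takes the slots of its most probable type $e$, together with $x_i=s_e$. That type has $\mu_e\geq d/T$, so it contributes at most $(T/d)I$ to the left side of \eqref{eq:hall}. The total is at most $M+(FT/d)I\preceq I$. Apply Lemma~\ref{lem:alloc}, give each group the goods of its slots along with $G_i$, and hand out leftover goods arbitrarily.

Consider an agent $a$ whose group took type $e$, and let $w$ be the sum of her entries in the table of $e$. The slots give her at least $w$, so we are done if $w\geq1-\eta$. Otherwise, in every outcome of type $e$, the marked copies are worth at most $w+\eta<1$ to her. They include her best $2n/\eta$ copies, so each unmarked copy is worth less than $\eta/(2n)$. The unmarked copies together are worth at least $1-w-\eta$, so $u_a\cdot s_e\geq1-w-\eta$. Her utility is therefore at least
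\[
w+(1-\eta)^2(1-w-\eta)-\eta\geq1-4\eta\geq1-\epsilon.
\]
This completes the proof. \qed
\end{proof}

\section{Individual Maximin Shares}
\label{sec:indiv}

We now let each member compute her own share, as in \cite{MS,Suk}. Let $\alpha(n,k,D)$ be the largest fraction of the 1-out-of-$D$ share that can always be given to all agents when there are $k$ groups of at most $n$ agents. Define $\alpha_{\mathrm{id}}(n,k,D)$ in the same way for instances consisting of $k$ copies of one group.

An allocation to $d$ copies of a group is a partition that witnesses a joint $d$-share. Theorem~\ref{thm:main} therefore shows that identical groups are almost the worst case.

\begin{corollary}
For $\epsilon\in(0,1)$ and $C=C(n,\epsilon)$,
\[
(1-\epsilon)\,\alpha_{\mathrm{id}}(n,k+C,D)\leq\alpha(n,k,D)\leq\alpha_{\mathrm{id}}(n,k,D).
\]
\end{corollary}

Accordingly, the positive results below need only a random multiset for a single group. They can also be read in terms of the share of \cite{Suk}: in an instance with $D$ groups, any $k$ of them can be given the stated fraction of their maximin shares.

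\subsection{Couples}

\begin{theorem}
\label{thm:couples}
If $q\geq2$ is an integer and $D\leq(1+1/q)(k-1)$, then $\alpha(2,k,D)\leq1/q$. If $0<\beta\leq3/4$, $\epsilon\in(0,1)$ and $D\geq(1+\beta)(k+C(2,\epsilon))$, then $\alpha(2,k,D)\geq(1-\epsilon)\beta$.
\end{theorem}

\begin{proof}
For the upper bound, take $k-1$ goods of each of two kinds. In every couple, one member values the kinds at $1$ and $1/q$, and the other at $1/q$ and $1$. All 1-out-of-$D$ shares are at least $1$. Some couple gets at most one good, so one of its members has utility at most $1/q$.

For the lower bound, fix a couple. A missing member, or one with share zero, may be replaced by a copy of her partner, and a group with no positive share may be ignored. Scale both shares to $1/\beta$. By Theorem~\ref{thm:main}, it suffices to show that $(1,1)$ is a fractional joint $D/(1+\beta)$-share.

Call a good \emph{big} for member $a$ if it is worth at least $1$ to her. Let $\hat u_a(g)$ be $1$ for big goods and $\beta u_a(g)$ for the others. Each bundle of her maximin partition has $\hat u_a$-value at least $1$. So the vector with all entries $(1+\beta)/D$ lies in the polyhedron
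\[
\{p\in\mathbb R^G_{\geq0}:\ \hat u_1\cdot p\geq1+\beta,\ \hat u_2\cdot p\geq1+\beta\},
\]
and it dominates a convex combination of the vertices. A vertex is supported on at most two goods $g,h$, say with weights $\lambda,\mu\geq0$. It remains to find a random multiset that is always worth at least $1$ to both members and uses at most $\lambda$ copies of $g$ and $\mu$ copies of $h$ in expectation.

First try taking $\lfloor\lambda+U\rfloor$ copies of $g$ and $\lfloor\lambda+\mu+U\rfloor$ copies in total, with $U$ uniform in $[0,1)$. The two counts have means $\lambda$ and $\mu$, and each count and their sum falls short of its mean by less than $1$. A member for whom neither good is big has mean utility at least $1+1/\beta>2$ and loses less than $1$. A member whose big goods have total weight at least $1$ always gets one of them.

So we may assume that, for the first member, $g$ is big, $h$ is not, and $\lambda<1$. Write $x=u_1(h)$ and $y=u_2(h)$. Then $0<x<1$ and
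\begin{equation}
\label{eq:mu}
\mu\geq\frac1x+\frac{1-\lambda}{\beta x}.
\end{equation}
There are two cases.
\begin{itemize}
\item One of $g,h$ is big for the second member. If only $g$ is, assume by symmetry that $x\leq y$. Take $\{g,h\}$ with probability $\lambda$, and $\lceil1/x\rceil$ copies of $h$ otherwise. Both members always get at least $1$, and the expected number of copies of $h$ is at most $1+(1-\lambda)/x\leq\mu$.

\item Neither good is big for the second member. Put $c=u_2(g)$, so that $\mu y\geq1+1/\beta-\lambda c$ and $0<y<1$. With probability $\lambda$, take $g$ and $\lceil(1-c)/y\rceil$ copies of $h$. Otherwise take $\lceil1/\min\{x,y\}\rceil$ copies of $h$. Both members always get at least $1$, and we must check that
\[
1+\frac{\lambda(1-c)}y+\frac{1-\lambda}{\min\{x,y\}}\leq\mu.
\]
If $y\leq x$, the left side equals $1+(1-\lambda c)/y\leq\mu$. If $x<y$, average the bound $\mu\geq1/x+(1-\lambda)/\beta$ from \eqref{eq:mu} and the bound $\mu\geq(1-c)/y+1/\beta$, with weights $1-\lambda$ and $\lambda$. The inequality follows because $(1-\lambda)^2+\lambda\geq3/4\geq\beta$.
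\end{itemize}
In both cases the required multiset exists. \qed
\end{proof}

Letting $\beta$ increase to $1/q$ and $\epsilon$ decrease to $0$, we see that the two bounds meet.

\begin{corollary}
For every integer $q\geq2$,
\[
\lim_{k\to\infty}\alpha\big(2,k,\lfloor(1+1/q)(k-1)\rfloor\big)=1/q.
\]
\end{corollary}

\subsection{Large Groups}

Let $D(n,k)$ be the least $D$ with $\alpha(n,k,D)\geq1$. Recall that $D(n,k)=\Theta(k\log n)$ for $n,k\geq2$ \cite{MS}. We determine the leading constant when $n$ grows and $k$ is large enough in terms of $n$. The upper bound uses the idea from \cite{MS} of sampling goods and then compensating the unlucky agents, which we now need to carry out for one group only. The lower bound is the standard random set cover instance.

\begin{theorem}
\label{thm:large}
For every $\delta>0$, we have $D(n,k)\geq(1-\delta)k\ln n$ whenever $n$ is large enough in terms of $\delta$ and $k\geq n$. For all $n\geq3$ and all $k$,
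\[
D(n,k)\leq\big\lceil(\ln n+2\ln\ln n+17)\,(k+C(n,1/2))\big\rceil.
\]
\end{theorem}

\begin{proof}
For the first claim, let $\ell=\lceil\ln n\rceil$ and $t=\lfloor(\ell-1)(\ln n-3\ln\ell)\rfloor$. There are $\ell^4$ kinds of goods. Each of $n$ agents values each kind at $1$ with probability $1/\ell$ and at $0$ otherwise, independently. A fixed set of $t$ kinds is worthless to an agent with probability $(1-1/\ell)^t\geq\ell^3/n$. It is therefore positive for all $n$ agents with probability at most $\exp(-\ell^3)$, and there are at most $\exp(4\ell^2\ln\ell)$ such sets. By a Chernoff bound, an agent values fewer than $(1-\ell^{-1/2})\ell^3$ kinds with probability at most $\exp(-\ell^2/2)$. For large $n$, we can fix an outcome in which none of these events occurs for any set or agent.

Take $k$ copies of this group and $\lfloor kt/\ell^4\rfloor$ goods of each kind. In any allocation some group gets at most $t$ goods, so some agent gets zero utility. Yet every agent values at least $(1-o(1))k\ln n$ goods, and her 1-out-of-$D$ share is positive for every $D$ up to that number.

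For the second claim, let $D$ be the stated bound and $\lambda=\ln n+2\ln\ln n>1$. Ignore agents with share zero, scale the other 1-out-of-$D$ shares to $1$, and cap utilities for single goods at $1$. Then $u_a(G)\geq D$. For a given group, put each good into a set $S$ independently with probability $\lambda/D$. Since $1-\lambda^{-u}\geq(1-1/\lambda)u$ for $u\in[0,1]$,
\[
\Pr[u_a(S)<2]\leq\lambda^2\,\E\big[\lambda^{-u_a(S)}\big]\leq\lambda^2\exp(1-\lambda).
\]
For each member with $u_a(S)<2$, add two copies of a uniformly random bundle of her maximin partition. The resulting multiset is worth at least $2$ to every member. Each good has expected multiplicity at most
\[
\frac{\lambda+2n\lambda^2\exp(1-\lambda)}D=\frac{\lambda+2\exp(1)(\lambda/\ln n)^2}D\leq\frac{\lambda+17}D,
\]
where we used $\lambda/\ln n<1.74$. So $(2,\dots,2)$ is a fractional joint $D/(\lambda+17)$-share. Theorem~\ref{thm:main} with $\epsilon=1/2$ gives every agent a utility of at least $1$. \qed
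\end{proof}

\section{Conclusion and Future Work}

We have separated two obstacles to maximin fairness for groups with additive utilities. When group sizes are bounded, conflict between groups costs only a factor $1-\epsilon$ and a number of bundles that does not depend on the number of groups. The much larger losses for individual shares come from disagreement within a group.

Several questions remain. For fixed $\epsilon$, the logarithm of the best constant in Theorem~\ref{thm:main} lies between $\Omega(\sqrt n)$ and $O(n^3\log n)$, and we have not determined its order. Our constant is very large even for couples, and we do not know whether a single spare bundle suffices for them once $k$ is large in terms of $\epsilon$. We also do not know whether the bound $1/2$ in Proposition~\ref{prop:nospare} can be attained for any number of couples.

For individual shares, Theorem~\ref{thm:couples} shows that $k$ couples need $D\geq3k/2-O(1)$ to get more than half of their 1-out-of-$D$ shares. Is $D=3k/2+O_\epsilon(1)$ enough for a $1-\epsilon$ fraction? By Theorem~\ref{thm:main}, it would suffice to prove that the 1-out-of-$D$ shares of any two agents form a fractional joint $2D/3$-share.

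\end{document}
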